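\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf On a short proof of consistent selection of nested models with possibly unnormalized densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching makes it possible to compare models whose normalizing constants are unknown. Bian, Chan, Cheng and Tong showed that their score matching criterion, MIC, consistently selects the smallest true model in a finite nested sequence. Their proof combines a uniform law of large numbers with the limiting distribution of a likelihood-ratio-type statistic. We replace both by one first-moment inequality, which we prove by exchanging the summands of the criterion for random linear functions. Applied at two radii, the inequality excludes underfitting and overfitting. The proof is self-contained, takes no derivative in the parameter, and uses no limit theorem other than the law of large numbers for one scalar average. It gives the full theorem under weaker assumptions, and it extends to Markov data.
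\end{abstract}

\section{Introduction}\label{s1}

Many statistical models specify a probability density function (PDF) only up to a constant that cannot be computed. The likelihood is then unavailable, and so are the criteria of \citet{akaike} and \citet{schwarz}. Score matching \citep{hyv} fits such models without the constant, and \citet{matsuda} derived from it a bias-corrected selection criterion. More recently, \citet{bian} introduced MIC, which multiplies the maximized score matching objective by a deterministic factor. Their main result, their Theorem~1, is that MIC is consistent for a finite sequence of nested models.

The main task in proving such a result is to show that superfluous parameters improve the objective by only $O_p(1/n)$. One approach is asymptotic expansion, as in \citet{sin}. \citet{bian} follow it. Starting from the asymptotic normality of the estimator, they expand two estimating equations and two logged objectives, and identify the limit of the improvement through a Schur complement. A separate uniform law of large numbers deals with the models that are too small. Another approach draws on general theories of empirical minimization. \citet{baudry} uses bracketing entropy and concentration inequalities, and \citet{nguyen} uses limit theorems of stochastic programming. Under a Lipschitz condition alone, Nguyen's Theorem~1 requires penalty gaps of larger order than $n^{-1/2}$. His Theorem~2 allows all gaps of larger order than $n^{-1}$, as is needed here, but rests on second-order theory and further regularity conditions.

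In this paper, we prove the consistency of MIC from one elementary inequality. Every candidate is compared with the true PDF, so that two estimators never have to be analyzed together. On a ball of radius $r$ about the true parameter, the random part of this comparison has expected maximum at most $cr/\sqrt n$. A fixed $r$ excludes the small models, and a shrinking $r$ excludes the large ones.

Up to its constant, this inequality is a known consequence of chaining \citep[Example~19.7 and Corollary~19.35]{vdv}. We prove it directly, by replacing one summand at a time. This method comes from the contraction inequalities of \citet{meir} and \citet{maurer}, and our Lemma~\ref{lem} is a variant of Maurer's one-variable lemma that needs no symmetrization. A closely related comparison of a Lipschitz function with a Gaussian linear function appears in the analysis of the perturbed leader in \citet{hazan}. Our contribution is to reduce the whole consistency theorem to this comparison. None of these results is assumed below.

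Section~\ref{s2} recalls the Fisher divergence and the associated estimate. Section~\ref{s3} states the results and compares the two proofs, and Section~\ref{s4} concludes. The theorem is proved in Appendices~\ref{a1}--\ref{a3}. Appendix~\ref{a4} verifies the classical score matching identity, and Appendix~\ref{a5} treats Markov data.

\section{The Score Matching Criterion}\label{s2}

\subsection{Fisher Divergence}

We keep the numbering of the assumptions in \citet{bian}. Each PDF $q$ on $\mathbb R^d$ that we consider satisfies the following.

\begin{assumption}\label{as1}
$q$ has two derivatives at every point.
\end{assumption}
\begin{assumption}\label{as2}
$q$ and its first and second derivatives belong to $L^2(\mathbb R^d)$.
\end{assumption}
\begin{assumption}\label{as3}
$q(x)\to0$ when any one coordinate of $x$ tends to $\pm\infty$.
\end{assumption}

Let $p$ be the data PDF, and put
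\begin{equation}\label{W}
W(x,q)=-\|\nabla_x\log q(x)\|^2-2\Delta_x\log q(x),\qquad H=E_p\|\nabla_x\log p(x)\|^2 .
\end{equation}
The function $W$ does not involve the normalizing constant of $q$. The Fisher divergence $D_F$ satisfies the identity of \citet{hyv},
\begin{equation}\label{id}
D_F(p\|q):=E_p\|\nabla_x\log p(x)-\nabla_x\log q(x)\|^2=H-E_pW(x,q).
\end{equation}
In particular, $E_pW(x,p)=H$. Throughout, $W(x,p)$ is $p$-integrable and $H$ is finite, as equation~(2.2) of \citet{bian} and their proof also presuppose. We have $H>0$, because a PDF on $\mathbb R^d$ is not constant.

\subsection{GIC Estimate}

Let $x_1,\dots,x_n$ be independent with PDF $p$. The gradient-based information criterion (GIC) of a PDF $q$ is
\begin{equation}
GIC(q)=\frac1n\sum_{i=1}^nW(x_i,q).
\end{equation}
For a model $M=\{p_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^h$, the maximum GIC estimate (MGICE) $\hat\theta$ is a maximizer of $GIC(p_\theta)$ over $\Theta$.

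\section{Model Selection by MIC}\label{s3}

\subsection{The Selection Rule}

Let $M_1,\dots,M_K$ be the candidate models, with parameter spaces $\Theta_k$ and MGICEs $\hat\theta_k$. Given deterministic factors $C(n,k)$, define
\begin{equation}
MIC(k)=C(n,k)\,G_k,\qquad G_k=\max_{q\in M_k}GIC(q).
\end{equation}
The selected order $\hat k$ is any maximizer of $MIC(k)$ over $1\le k\le K$.

\subsection{Consistency of MIC}

The remaining assumptions concern a model $M=\{p_\theta:\theta\in\Theta\}$.

\begin{assumption}\label{as4}
There is exactly one $\theta^*\in\Theta$ with $p_{\theta^*}=p$.
\end{assumption}
\begin{assumption}\label{as5}
Every $p_\theta$ is positive everywhere.
\end{assumption}
\begin{assumption}\label{as6}
$\Theta$ is compact.
\end{assumption}
\begin{assumption}\label{as7}
In the Frobenius norm, the matrices $\nabla_x^2\log p_\theta(x)$ and $[\nabla_x\log p_\theta(x)][\nabla_x\log p_\theta(x)]^\top$ are Lipschitz functions of $\theta\in\Theta$, with respective constants $L_1(x)$ and $L_2(x)$ such that $E_p(L_1^2+L_2^2)<\infty$.
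\end{assumption}

Taking traces in Assumption~\ref{as7} gives
\begin{equation}\label{lip}
|W(x,p_\theta)-W(x,p_{\theta'})|\le L(x)\|\theta-\theta'\|,\qquad L=\sqrt d\,(2L_1+L_2).
\end{equation}
The next lemma lets us exchange a Lipschitz function for a random linear one.

\begin{lemma}\label{lem}
Let $T\subset\mathbb R^h$ be compact and $g\sim N(0,2\pi I_h)$. Let $\psi:T\to\mathbb R$ be continuous with a maximum at $t$, and let $f:T\to\mathbb R$ be Lipschitz with constant $\ell$. Then
\[
\max_{\theta\in T}\{\psi(\theta)+f(\theta)\}\le f(t)+E\max_{\theta\in T}\{\psi(\theta)+\ell g^\top\theta\}.
\]
\end{lemma}

Using the lemma once for each observation gives the only estimate that we need.

\begin{proposition}\label{prop}
Let $M$ satisfy Assumptions~\ref{as1}--\ref{as7}. For $r\ge0$, define
\begin{equation}\label{R}
R_n(r)=\max_{\theta\in\Theta,\ \|\theta-\theta^*\|\le r}\{GIC(p_\theta)-GIC(p)+D_F(p\|p_\theta)\}.
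\end{equation}
Then $R_n(r)\ge0$ and $E R_n(r)\le cr/\sqrt n$ for every $n$, where $c=(8\pi hE_pL^2)^{1/2}$.
\end{proposition}

Consistency now follows from Markov's inequality.

\begin{theorem}\label{thm}
Let $M_1\subsetneq\dots\subsetneq M_K$, and let $M_{k_0}$ be the first of these models that contains $p$. Suppose that Assumptions~\ref{as1}--\ref{as3} hold, together with the following conditions.
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item Each $M_k$ with $k\ge k_0$ satisfies Assumptions~\ref{as4}--\ref{as7}, with true parameter $\theta_k^*$. For $k>k_0$, $\hat\theta_k-\theta_k^*=O_p(n^{-1/2})$.
\item Each $M_k$ with $k<k_0$ satisfies Assumptions~\ref{as6}--\ref{as7}.
\item As $n\to\infty$, (i) $C(n,k)\to1$ for each $k$, and (ii) $n\log\{C(n,k)/C(n,k_0)\}\to-\infty$ for each $k>k_0$.
\end{enumerate}
Then $P(\hat k=k_0)\to1$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm} contains Theorem~1 of \citet{bian}. Every condition above, including the $\sqrt n$-consistency in (1), is a hypothesis of their theorem. They assume in addition that the MGICE is asymptotically normal with an invertible covariance matrix, that (3)(ii) holds for every pair of orders, and that the matrices in Assumption~\ref{as7} have Lipschitz second derivatives in $\theta$ near $\theta^*$ (their Assumption~8).
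\end{remark}

\begin{remark}\label{markov}
\citet{bian} also indicate an extension to dependent data, which we prove in the following form. Let $(x_i)$ be a stationary ergodic Markov process of order $m$, and put $y_i=(x_{i-1},\dots,x_{i-m})$. Let the models consist of conditional PDFs $q(\cdot|y)$, identified when they agree for almost every $y$, and use $W(x_i,q(\cdot|y_i))$ as the $i$th summand of $GIC(q)$. Impose Assumptions~\ref{as1}--\ref{as3} and~\ref{as5} for each $y$, allow $L_1$ and $L_2$ to depend on $(x,y)$, and take all moments under the stationary law. Then Theorem~\ref{thm} remains true.
\end{remark}

The two criteria proposed by \citet{bian} are special cases. Let $\#(M_k)$ be the number of free parameters of $M_k$, strictly increasing in $k$. In both corollaries we retain the hypotheses of Theorem~\ref{thm} other than (3), which is immediate.

\begin{corollary}
If $k_0=K$, the criterion MIC1, with $C(n,k)=\exp\{-2\#(M_k)/n\}$, is consistent.
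\end{corollary}

\begin{corollary}
For every $k_0\le K$, the criterion MIC2, with $C(n,k)=n^{-\#(M_k)/n}$, is consistent.
\end{corollary}

\subsection{Comparison of the Proofs}

Table~\ref{tab} lists what each proof uses. The expansion argument can be shortened by keeping only the order of the quadratic term. Even then, it needs a separate uniform law for $k<k_0$, and a bound on the random Hessian in a neighborhood of $\theta^*$. The usual way to obtain that bound is through moment conditions on the Lipschitz constants in Assumption~8, which that assumption does not state. Neither step arises here.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two consistency proofs.}\label{tab}
\medskip
\begin{tabular}{p{0.19\textwidth}p{0.39\textwidth}p{0.32\textwidth}}
\toprule
 & \citet{bian} & This paper\\
\midrule
$k<k_0$ & Uniform law of large numbers & Proposition~\ref{prop}, fixed $r$\\[3pt]
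$k>k_0$ & Asymptotic normality, four Taylor expansions, block matrix algebra, limit law of a quadratic form & Proposition~\ref{prop}, shrinking $r$\\[3pt]
Regularity in $\theta$ & Lipschitz second derivatives, invertible expected Hessian & Lipschitz continuity\\[3pt]
Nesting & A subvector of $\theta$ is set to zero & Inclusion of sets of PDFs\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s4}

The consistency of MIC follows from one first-moment bound used at two radii. The argument allows the true parameter to lie on the boundary of the parameter space, and it allows the divergence in condition (3)(ii) to be arbitrarily slow. It does not give the limiting distribution in Proposition~1 of \citet{bian}. That distribution is useful for studying how often MIC1 overfits, but consistency does not depend on it.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem}}\label{a1}

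\begin{proof}
The variance of $g$ is chosen so that $E\max\{0,g^\top v\}=\|v\|$. Hence, for each $u\in T$,
\begin{align*}
\psi(u)+f(u)-f(t)\le\psi(u)+\ell\|u-t\|
&=E\max\{\psi(u),\ \psi(u)+\ell g^\top(u-t)\}\\
&\le E\max_{\theta\in T}\{\psi(\theta)+\ell g^\top(\theta-t)\}.
\end{align*}
For the last step, take $\theta=t$ for the first entry, using $\psi(u)\le\psi(t)$, and $\theta=u$ for the second. Since $Eg^\top t=0$, maximizing over $u$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{a2}

\begin{proof}
Translate $\Theta$ so that $\theta^*=0$, and let $T=\{\theta\in\Theta:\|\theta\|\le r\}$. Then $nR_n(r)=\max_T\sum_if_i$, where
\[
f_i(\theta)=W(x_i,p_\theta)-W(x_i,p)+D_F(p\|p_\theta).
\]
Since $f_i(0)=0$, we have $R_n(r)\ge0$. By \eqref{id} and \eqref{lip}, $Ef_i(\theta)=0$ for every $\theta$, and $f_i$ is Lipschitz with constant $\ell_i=L(x_i)+E_pL$.

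Let $g_1,\dots,g_n$ be independent copies of $g$, independent of the data. We replace $f_i(\theta)$ by $\ell_ig_i^\top\theta$ for $i=1,\dots,n$ in turn. All the maxima that occur lie between $0$ and the integrable variable $r\sum_j\ell_j(1+\|g_j\|)$. At step $i$, the other terms add up to
\[
\psi(\theta)=\sum_{j<i}\ell_jg_j^\top\theta+\sum_{j>i}f_j(\theta).
\]
Fix $(x_j,g_j)_{j\ne i}$, and with them $\psi$ and a maximizer $t$ of $\psi$. Apply Lemma~\ref{lem} to $f_i$ and integrate over $x_i$. The term $f_i(t)$ has mean zero, so the replacement does not decrease the expected maximum. After $n$ steps,
\[
nER_n(r)\le E\max_{\theta\in T}\Big(\sum_i\ell_ig_i\Big)^{\!\top}\theta
\le r\Big(E\Big\|\sum_i\ell_ig_i\Big\|^2\Big)^{1/2}
=r\,(2\pi hn\,E\ell_1^2)^{1/2}.
\]
Finally, $E\ell_1^2\le4E_pL^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{a3}

\begin{proof}
Write $G=GIC(p)$. Then $G_{k_0}\ge G$, and $G\to H>0$ in probability by the law of large numbers. Fix $k\ne k_0$, take $n$ large enough for the factors to be positive, and put $\rho_n=C(n,k_0)/C(n,k)-1$. We have $MIC(k)<MIC(k_0)$ whenever
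\begin{equation}\label{goal}
G_k-G<\rho_nG .
\end{equation}
As $K$ is finite, it suffices to show that \eqref{goal} holds with probability tending to one.

\emph{Case $k<k_0$.} No $q\in M_k$ has $D_F(p\|q)=0$. Otherwise the continuous gradient of $\log(q/p)$ would vanish everywhere, since $p>0$, and so $q=p$. By \eqref{id} and \eqref{lip}, the divergence is continuous on the compact set $\Theta_k$, so it has a minimum $\delta>0$ there. Apply Proposition~\ref{prop} to $M_{k_0}$, with $r$ the diameter of $\Theta_{k_0}$. Since $M_k\subset M_{k_0}$,
\[
G_k-G\le R_n(r)-\delta=-\delta+o_p(1).
\]
By (3)(i), $\rho_nG=o_p(1)$, and \eqref{goal} follows.

\emph{Case $k>k_0$.} By (3)(ii), $n\rho_n\ge n\log(1+\rho_n)\to\infty$. Thus, by (1), $\|\hat\theta_k-\theta_k^*\|\le\sqrt{\rho_n}$ with probability tending to one. Apply Proposition~\ref{prop} to $M_k$, with $r=\sqrt{\rho_n}$. On that event $G_k-G\le R_n(\sqrt{\rho_n})$, because $D_F\ge0$. Moreover,
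\[
E\,\frac{R_n(\sqrt{\rho_n})}{\rho_n}\le\frac{c}{\sqrt{n\rho_n}}\longrightarrow0 .
\]
Hence $R_n(\sqrt{\rho_n})/\rho_n\to0$ in probability, while $G\to H>0$, and \eqref{goal} follows.
\end{proof}

\subsection{Verification of Identity \eqref{id}}\label{a4}

\citet{bian} quote this identity as background. We include the integration by parts to show that no further boundary condition is needed.

\begin{proof}
Every candidate $q$ lies in $M_K$. Write $s=\nabla\log p$ and $s_q=\nabla\log q$. The functions $\|s\|^2$ and $\Delta\log p=-\{W(x,p)+\|s\|^2\}/2$ are $p$-integrable. By Assumption~\ref{as7} for $M_K$, so are $\|s_q\|^2$, $\Delta\log q$ and the entries of $\nabla^2\log(q/p)$. Therefore the field $F=ps_q$ and its divergence $p(s^\top s_q+\Delta\log q)$ are Lebesgue integrable. Also, by Assumption~\ref{as2}, each
\[
\partial_jF_j=\partial_j^2p+p\{s_j(s_q-s)_j+\partial_j^2\log(q/p)\}
\]
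is locally integrable. A function on a compact interval that is everywhere differentiable, with integrable derivative, is the integral of that derivative \citep[Theorem~7.21]{rudin}. We may thus integrate by parts along almost every coordinate line. For a smooth, compactly supported $\chi$ with $\chi(0)=1$, this gives
\[
\int\chi(\varepsilon x)\operatorname{div}F(x)\,dx=-\varepsilon\int(\nabla\chi)(\varepsilon x)^\top F(x)\,dx .
\]
Letting $\varepsilon\to0$ yields $E_p\Delta\log q=-E_ps^\top s_q$. Hence $E_pW(x,q)=2E_ps^\top s_q-E_p\|s_q\|^2=H-D_F(p\|q)$.
\end{proof}

\subsection{Proof of Remark~\ref{markov}}\label{a5}

This subsection is not needed for Theorem~\ref{thm}. We use Lemma~\ref{lem} inside a Gaussian-smoothed maximum, as in the analysis of the perturbed leader \citep{hazan}.

\begin{proof}
Identity \eqref{id} holds conditionally on almost every $y_i$. Define $T$ and $f_i$ as in Appendix~\ref{a2}, using the conditional PDFs and the conditional divergence
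\[
D_i(\theta)=D_F\big(p(\cdot|y_i)\,\|\,p_\theta(\cdot|y_i)\big)\ge0 .
\]
Then $f_i(\theta)$ has mean zero given the past, and $f_i$ has Lipschitz constant $\ell_i=L(x_i,y_i)+E\{L(x_i,y_i)\mid y_i\}$. Put
\[
S_i=f_1+\dots+f_i,\qquad \Phi_i(\sigma)=E_g\max_{\theta\in T}\{S_i(\theta)+\sigma g^\top\theta\},\qquad b=r\sqrt{2\pi h},
\]
where $E_g$ averages over $g$ only. Each $\Phi_i$ is $b$-Lipschitz, $\Phi_0(0)=0$, and $\Phi_n(\sigma)\ge\max_TS_n$.

Let $\sigma>0$. Condition on the past and on an independent copy $g'$ of $g$, and apply Lemma~\ref{lem} to $f_i$ with $\psi(\theta)=S_{i-1}(\theta)+\sigma\theta^\top g'$. For fixed $\ell$, the vector $\sigma g'+\ell g$ has the law of $(\sigma^2+\ell^2)^{1/2}g$. Therefore
\[
E\Phi_i(\sigma)\le E\Phi_{i-1}\big((\sigma^2+\ell_i^2)^{1/2}\big)\le E\Phi_{i-1}(\sigma)+\frac{b\,E\ell_1^2}{2\sigma}.
\]
Summing over $i$ with $\sigma=\sqrt n$ gives $E\max_TS_n\le b\sqrt n\,(1+E\ell_1^2/2)$. This is Proposition~\ref{prop} for $R_n(r)=n^{-1}\max_TS_n$, with a different constant.

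The ergodic theorem gives $G\to H>0$, so the case $k>k_0$ of Appendix~\ref{a3} is unchanged. Let $k<k_0$. Almost surely, the functions $n^{-1}\sum_iD_i$ converge on a countable dense subset of $\Theta_k$ and have bounded Lipschitz constants, both by the ergodic theorem. They therefore converge uniformly to $ED_1(\theta)$, which is continuous and positive and so has a minimum $\delta>0$. Hence $G_k-G\le R_n(r)-\delta+o_p(1)$, and the proof ends as before.
\end{proof}

\end{document}
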